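## ON THE CRITICAL HEIGHTS OF TWO GENETIC ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Moral and Miclo studied two annealed genetic algorithms, one alternating mutation and selection and the other choosing between them at random. They left open the comparison of the critical heights $c$ and $\tilde c$ of these algorithms. For $N\ge2$ particles with unit mutation costs on a connected undirected graph with $n$ vertices and diameter $R$, we prove that $\tilde c\le(1+n/N)c$ for every fitness function when $N\ge R^3$. We construct examples showing that the coefficient of $n/N$ cannot be lowered. On the cube $\{0,1\}^\ell$, with $\ell$ large and $N>\ell^2$, the worst value of $\tilde c/c-1$ has exact order $\min(\ell,2^\ell/N)$. For general mutation costs we find the best upper bound on $\tilde c/c$, in terms of the level sets of the fitness function, when $N$ exceeds the critical size of Del Moral and Miclo.

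**Key words.** generalized simulated annealing, genetic algorithms, critical height

**AMS subject classifications.** 60J27, 60F10, 92D15

**Introduction.** Let $f$ be a real function on a set $S$ of $n$ points, to be minimized by $N\ge2$ particles. Mutations are governed by a cost $a:S^2\to[0,\infty]$. As in [5], the arrows of finite cost make $S$ strongly connected, $a(u,v)=0$ is an equivalence relation, and $f$ is constant on its classes. We assume that there are at least two classes.

At inverse temperature $\beta$, the mutation and selection kernels $Q^{(1)}_\beta$, $Q^{(2)}_\beta$ on $S^N$ have entries of order $e^{-\beta V^{(1)}}$, $e^{-\beta V^{(2)}}$, where
$$V^{(1)}(x,y)=\sum_i a(x_i,y_i),\qquad V^{(2)}(x,y)=\sum_i\Big(f(y_i)-\min_j f(x_j)\Big).$$
The second cost is infinite unless every $y_i$ occurs in $x$. The *composed* algorithm $Q^{(1)}_\beta Q^{(2)}_\beta$ and the *mixed* algorithm $\alpha Q^{(1)}_\beta+(1-\alpha)Q^{(2)}_\beta$, $0<\alpha<1$, have costs
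$$V(x,y)=\min_{x'}\big(V^{(1)}(x,x')+V^{(2)}(x',y)\big),\qquad \tilde V=\min(V^{(1)},V^{(2)}).$$
Let $c$ and $\tilde c$ be their critical heights. The relaxation times are $e^{\beta c+o(\beta)}$ and $e^{\beta\tilde c+o(\beta)}$ as $\beta\to\infty$. The convergence theorem of [5] allows the schedule $\beta_t=K^{-1}\log t$ when $K>c$, respectively $K>\tilde c$. Our subject is the comparison of $c$ and $\tilde c$, posed as an open problem in [5, section 2.1.2].

The composed algorithm is due to Cerf [3, 4], who described its cycles when $f$ is fixed and $N$ is large. That is the closest earlier work, and we borrow from it the picture of one particle exploring while the others wait. Del Moral and Miclo obtained a smaller bound on the cost of improving a population for the mixed algorithm, which suggests that $\tilde c\le c$. We know of no subsequent comparison. Two ideas used below are familiar in population genetics: a reversible chain on uniform populations with energy proportional to $Nf$ [9], and passage through types that never take over the population [8].

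Section 1 collects the facts we need about critical heights. Section 2.1 treats general costs. Above the size $N(a,f)$ of [5], the inequality $\tilde c\le c$ does hold for symmetric $a$. Without symmetry the best factor is the largest number of classes in a level set of $f$.

The size $N(a,f)$ is unbounded as two values of $f$ approach each other. Our main results, in sections 2.2 and 2.3, are uniform in $f$. For unit costs on an undirected graph of diameter $R$ we prove
$$\tilde c\le\Big(1+\frac nN\Big)c\qquad\text{when }N\ge R^3,$$
and the same bound with $3n/(2N)$ when $N>R^2$. We then show that the coefficient $1$ of $n/N$ is optimal, even among problems that both algorithms solve.

The comparison is therefore governed by the cardinality of the search space. For one-bit mutations on $\{0,1\}^\ell$, with $\ell$ large and any $\ell^2<N\le2^\ell/\ell$, we obtain a fitness function, depending on $N$, for which $c=10$ while $\tilde c$ is of order $\ell$.

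**1. General results.** This section belongs to the theory of Freidlin and Wentzell [7], as developed by Trouvé [10] and Catoni [2]. We prove the statements in the form in which they will be used.

**1.1. Cuts and optimal paths.** Let $V\ge0$ be an irreducible cost on a finite set $E$, $|E|\ge2$, and let $D(x,y)$ be the least total cost of a path from $x$ to $y$. The chain with jump rates $e^{-\beta V}$ has invariant law $\pi_\beta\asymp e^{-\beta(W-\min W)}$, where $W$ is the virtual energy.

The *elevation* of an arrow $x\to y$ is $W(x)+V(x,y)$. For $x\ne y$, let $H(x,y)$ be the minimum, over paths from $x$ to $y$, of the largest elevation on the path. The critical height is
$$c=\max_{x\ne y}\big(H(x,y)-W(x)-W(y)\big)+\min W.$$

Let $\Phi(A)$ be the least elevation of an arrow leaving $A$. The stationary flows across a cut are equal, so
$$\Phi(A)=\Phi(E\setminus A)\qquad(\emptyset\ne A\ne E).\tag{1}$$
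This determines $W$ up to a constant. Indeed, if $W'-W$ is not constant, then (1) fails for $W'$ on the set where $W'-W$ is minimal.

Since $H(x,y)=\max\{\Phi(A):x\in A,\ y\notin A\}$, the function $H$ is symmetric. It also satisfies $H(x,y)\le\max(H(x,z),H(z,y))$. If $\sigma$ is the least cost of an arrow between distinct points, the cut $\{y\}$ and summation along a path give
$$W(y)+\sigma\le H(x,y)\le W(x)+D(x,y).\tag{2}$$
It follows that, for every $z$,
$$c\le\max_{x\ne z}\big(H(x,z)-W(x)\big)\le\max_xD(x,z).\tag{3}$$
The first inequality is an equality when $z$ minimizes $W$.

Call an arrow $x\to y$ *tight* if its elevation is $H(x,y)$. Every arrow attaining some $\Phi(A)$ is tight. By (1), raising the costs of arrows that are not tight leaves $W$, $H$ and $c$ unchanged. By (1) and (2), so does replacing $V$ by $D$.

Among self-avoiding paths $(u_l)$ with given ends, choose one whose elevations, sorted decreasingly and padded with $-\infty$, are lexicographically least. We call it *optimal*. It satisfies
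$$\max_{i\le l<j}\big(W(u_l)+V(u_l,u_{l+1})\big)=H(u_i,u_j)\qquad(i<j),\tag{4}$$
since otherwise we could replace a segment and erase loops. In particular its arrows are tight. If it ends at a minimizer of $W$, then (3) and (4) give
$$W(u_l)+V(u_l,u_{l+1})\le W(u_i)+c\qquad(i\le l).\tag{5}$$

**1.2. Reduction, truncation and traps.**

LEMMA 1. *Let $U\subset E$, $|U|\ge2$, be reachable at zero cost from every point. Then $D$ restricted to $U$ has virtual energy $W|_U$ and critical height $c$.*

*Proof.* We may assume $V=D$ and remove one point $w\notin U$ at a time. Take $u\in U$ with $D(w,u)=0$. Then $\Phi(\{w\})=W(w)$, so by (1) the point $w$ has a *parent*, that is, a point $x\neq w$ with $W(x)+D(x,w)=W(w)$.

Let $(A,B)$ be a cut of $E\setminus\{w\}$ with $u\in A$. Add $w$ to $A$ if $A$ contains a parent, and to $B$ otherwise. A crossing arrow out of $w$ can be replaced by one out of a parent without raising its elevation. In the first case, a crossing arrow into $w$ can likewise be replaced by one into $u$. In the second case, such an arrow has elevation greater than $W(w)\ge\Phi(B\cup\{w\})=\Phi(A)$.

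Thus neither minimum across the cut changes. So (1) holds on $E\setminus\{w\}$, and $H$ does not increase. It cannot decrease, since there are fewer paths. Finally $W(u)\le W(w)$ and $H(w,u)=W(w)$, so $w$ can be omitted from the equality in (3). $\square$

LEMMA 2. *Let a cost $V'$ have critical height $c'<M$, and assume one of the following.*

1. *$V'$ is defined on $E$ and $V\wedge M=V'\wedge M$.*
2. *$V'$ is the restriction of $V$ to a set $T$ on which it is irreducible. All arrows between distinct points cost at least $1$, those leaving $T$ cost at least $M$, and $T$ is reachable from everywhere by arrows of cost $1$.*

*Then $c=c'$, and the two virtual energies have the same minimizers.*

*Proof.* Consider the chain at time $e^{\theta\beta}$, as $\beta\to\infty$. If $\theta>c$, its law is within $o(1)$ of $\pi_\beta$ from every starting point. This holds because its log-Sobolev constant is at least a constant times $e^{-\beta c}/(1+\beta)$ [5, Proposition 1].

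If $\theta<c$, take $x,y$ attaining $c$ and a cut attaining $H(x,y)$. Dividing the stationary flow by $\pi_\beta(x)$ or $\pi_\beta(y)$ shows that, from either point, the cut has been crossed with probability $O(e^{(\theta-c)\beta})$. Hence $c$ is the threshold at which the starting point is forgotten.

Now let $\theta<M$. With probability tending to $1$, no arrow of cost at least $M$ is used. In case 2 we have $c'\ge1$, and $T$ is entered in mean time $O(e^\beta)$. The two chains therefore have the same threshold, and their invariant laws differ by $o(1)$. $\square$

LEMMA 3. *Let $z\in E$ and $0\le\theta<c$. There are a set $C\not\ni z$ and a point $x\in C$ such that $C$ is strongly connected by arrows of cost at most $\theta$, and $D(x,y)>\theta$ for all $y\notin C$. If $V$ is symmetric on $C$, every arrow leaving $C$ costs more than $\theta$.*

*Proof.* By (3), some $x\ne z$ satisfies $H(x,z)>W(x)+\theta$. Choose one with $W(x)$ least, and put
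$$C=\{x\}\cup\{y:H(x,y)\le W(x)+\theta\}.$$
For $y\in C$ we have $H(y,z)=H(x,z)$, whence $W(y)\ge W(x)$. Optimal paths between $x$ and $y$ stay in $C$, so their arrows cost at most $\theta$. The bound on $D$ follows from (2).

If $V$ is symmetric on $C$, then $W$ cannot decrease along a tight arrow in $C$, because $H$ is symmetric. An optimal path from $y$ to $x$ then gives $W(y)=W(x)$. The last assertion follows, since arrows leaving $C$ have elevation greater than $W(x)+\theta$. $\square$

**2. Applications.** We return to the two algorithms. Choose one point $u$ in each class and identify it with the population $(u,\dots,u)$. Every population leads to one of these at zero cost. By Lemma 1 we may work on this set, with the path costs $D$ and $\tilde D$ induced by $V$ and $\tilde V$. From now on $W$ and $H$ refer to $D$.

Along a trajectory, assign to each selected particle a parent of the same type. Tracing one final particle backward defines an *ancestral line*. Let $d(u,v)$ be the least $a$-cost of a path in $S$. Then
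$$d\le\tilde D\le D\le Nd,\qquad \tilde D(u,v)=d(u,v)\ \text{ if }f(v)\le f(u).\tag{6}$$
Indeed, the ancestral line pays at least $d$, every composed trajectory is a mixed one, and all particles may travel together. For the equality, send one particle to $v$ and then select $N$ copies of it.

**2.1. General mutation costs.** Let $\delta(a)$ and $\Delta a$ be the largest finite and the least positive value of $a$. Let $\delta(f)$ and $\Delta f$ be the oscillation and the least positive gap of $f$. Let $R(a)$ be the largest number of steps needed to pass from one class to another. Following [5], put
$$\lambda=(\delta(a)+\delta(f))R(a),\qquad N(a,f)=\lambda/\min(\Delta a,\Delta f).$$
Lemmas 4 and 5 of [5], with the observation made between their proofs, show that for $N>N(a,f)$,
$$D(u,z)\le\lambda\ \text{ if }f(z)=\min f,\qquad\tilde D(u,v)>\lambda\ \text{ if }f(v)>f(u).\tag{7}$$
By (3) and (5), it follows that $c,\tilde c\le\lambda$ and that the minimizers of both virtual energies minimize $f$.

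THEOREM 1. *For every $N\ge2$, we have $\tilde c\le(n-1)c$ and $c\le N(n-1)\tilde c$.*

*Suppose that $N>N(a,f)$, and let $\nu$ be the largest number of classes in a level set of $f$. Then $\tilde c\le\nu c$, and this factor is optimal for each $\nu$. If in addition $a$ is symmetric, then $\tilde c\le c$.*

*Proof.* Let $z$ minimize $W$. By (5) and (6), every point is joined to $z$ by a self-avoiding path whose arrows have $\tilde D$-cost at most $c$. So (3) gives $\tilde c\le(n-1)c$. Exchanging the algorithms and using $D\le N\tilde D$ gives the second bound.

Let $N>N(a,f)$ and suppose that $\tilde c>\theta=\nu c$. Apply Lemma 3 to $\tilde D$. Since $\theta<\lambda$, (7) shows that $f$ is constant on $C$, so $|C|\le\nu$. The above path from $x$ to $z$ leaves $C$ at total cost at most $\nu c$, a contradiction.

If $a$ is symmetric, take $\theta=c$ instead. Then $\tilde D=d$ is symmetric on $C$, and the last assertion of Lemma 3 gives the contradiction. Optimality is shown in the first example below. $\square$

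*Examples.* In both examples $N>N(a,f)$.

1. Let $S=\{u_1,\dots,u_\nu,w,z\}$, with $f(u_i)=1$, $f(w)=2$ and $f(z)=0$. Write $u_{\nu+1}=z$ and take $0<\varepsilon<1/2$. The finite positive costs are
$$a(u_i,u_{i+1})=a(z,u_1)=1,\qquad a(u_i,w)=a(w,u_1)=\varepsilon\qquad(i\le\nu).$$
A line going from $u_i$ to $u_j$, $j<i\le\nu$, visits $w$ or $z$. In the composed algorithm it then pays at least $1$ in a selection, unless the whole population moves upward, which costs more than $\lambda$. Hence the arrows with $D\le1$ form no cycle. Each point other than $z$ has such an outgoing arrow, so Lemma 3 gives $c\le1$.

   For the mixed algorithm put $A_i=\{w,u_1,\dots,u_i\}$. For $i<\nu$, the arrow $u_{i+1}\to u_1$ costs $2\varepsilon$, so $\tilde W(u_{i+1})\ge\tilde\Phi(A_i)-2\varepsilon$ by (1). With (6), this gives $\tilde\Phi(A_{i+1})\ge\tilde\Phi(A_i)+1-2\varepsilon$. Also $\tilde\Phi(A_1)\ge\min_{A_1}\tilde W+1$. Since $z$ minimizes $\tilde W$, (3) yields $\tilde c\ge\nu(1-2\varepsilon)$.

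2. On a path with three vertices and unit costs, take $f=(1,M,0)$ with $M>1$. Then $\tilde c\le2$. Every $D$-arrow leaving the first vertex costs at least $M+1$, so $c\ge M+1$. Thus $c/\tilde c$ is unbounded.

**2.2. Unit costs on a graph.** For the rest of the paper, $S$ is the vertex set of a connected undirected graph of diameter $R$. The cost $a$ is $1$ on edges, $0$ on the diagonal and infinite elsewhere. Up to scaling, this is Cerf's model with symmetric neighborhoods.

Here $c,\tilde c\ge1$, and $\tilde c\le R$ by (3) and (6). Only uniform populations minimize the virtual energies on $S^N$ [5, section 2.1.2]. If $R=1$ then $c=\tilde c=1$, so we assume
$$R\ge2,\qquad N>R^2,$$
and write $h=Nf$.

**2.2.1. The reduced costs.** Put
$$D^0(u,v)=d(u,v)+(h(v)-h(u))^+.$$
By (1), this cost has virtual energy $h$, with the symmetric elevations $\max(h(u),h(v))+d(u,v)$.

LEMMA 4. *We have $\tilde D\wedge\frac N2=D^0\wedge\frac N2$.*

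The critical height of $D^0$ is at most $R<N/2$. By Lemma 2 it equals $\tilde c$, and the mixed virtual energy has the same minimizers as $f$.

For a walk $\gamma=(q_0,\dots,q_L)$ in the graph, set $\underline f_t=\min_{i\le t}f(q_i)$ and
$$J(\gamma)=L+\sum_{0<t<L}\big(f(q_t)-\underline f_t\big)+N\big(f(q_L)-\underline f_L\big).$$
Then $D(q_0,q_L)\le J(\gamma)$. To see this, let one particle follow $\gamma$, keep the others at the best point found so far, and let the last selection take $N$ copies of $q_L$.

A *bridge* is a self-avoiding walk whose interior vertices are strictly higher, for $f$, than both ends. For a bridge from $u$ to $v$ with $m$ interior vertices $q$, and its reversal $\bar\gamma$,
$$J(\gamma)=m+1+\frac1N\sum_q\big(h(q)-h(u)\big)+(h(v)-h(u))^+\ \ge\ D^0(u,v),\tag{8}$$
$$J(\gamma)-J(\bar\gamma)=\Big(1+\frac mN\Big)\big(h(v)-h(u)\big).\tag{9}$$

LEMMA 5. *If $u\to v$ is tight for $D$ and $D(u,v)<\sqrt N$, then $D(u,v)=J(\gamma)$ for some bridge $\gamma$ from $u$ to $v$.*

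The term $m/N$ in (9) allows the composed virtual energy to drift away from $h$ along a succession of bridges. We will show that each vertex accounts for at most about $c/N$ of this drift, however many bridges pass through it. Both lemmas are proved after the theorem.

**2.2.2. A comparison theorem.**

THEOREM 2. *For unit costs on a connected undirected graph with $n$ vertices and diameter $R$, for every $f$ and every $N\ge2$,*
$$\tilde c\le\Big(1+\frac{3n}{2N}\Big)c\quad\text{if }N>R^2,\qquad\tilde c\le\Big(1+\frac nN\Big)c\quad\text{if }N\ge R^3.$$

*Proof.* We may assume $c<\tilde c$, so that $c<R<\sqrt N$. Let $z$ minimize $W$. By (3) applied to $D^0$, there is $u_0\neq z$ such that every path from $u_0$ to $z$ contains an arrow of $D^0$-elevation at least $h(u_0)+\tilde c$.

Take a path $(u_l)$ from $u_0$ to $z$ that is optimal for $D$. By (5) and Lemma 5, $D(u_l,u_{l+1})=J(\gamma_l)$ for a bridge $\gamma_l$. Let $m_l$ be its number of interior vertices, and set
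$$Z_l=W(u_l)-\min_{i\le l}W(u_i),\qquad g_l=h(u_l)-Z_l,\qquad\eta_l=h(u_l)-h(u_{l+1}).$$
By (5), $Z_l+J(\gamma_l)\le c$. By (2), (4), the symmetry of $H$ and the monotonicity of the running minimum,
$$Z_l+J(\gamma_l)\le Z_j+D(u_j,u_i)\qquad(i\le l<j).\tag{10}$$

The choice of $u_0$ and (8) give $\tilde c\le c+\max_jg_j-g_0$. Taking $i=l$ and $j=l+1$ in (10), and using (9), we get $g_{l+1}-g_l\le m_l\eta_l/N$. Call $l$ a *record* if $g_{l+1}>\max_{i\le l}g_i$. There is at least one record, each has $\eta_l>0$ and $m_l\ge1$, and
$$N(\tilde c-c)\le\sum_{l\text{ record}}m_l\eta_l.\tag{11}$$

For a record put $x_l=Z_{l+1}$ and $y_l=x_l+\eta_l$. Then
$$h(u_{l+1})=x_l+g_{l+1},\qquad h(u_l)=y_l+g_{l+1},\qquad0\le x_l<y_l<Z_l\le c-m_l-1.\tag{12}$$
In particular $[x_l,y_l]\subset[0,c-2]$ and $m_ly_l\le c^2/4$. Set $\varepsilon=c^2/(2N)$. We claim that if the bridges of two records $l<k$ share an interior vertex $q$, then
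$$\min(y_l,y_k)-\max(x_l,x_k)\le\varepsilon.\tag{13}$$

Cut both bridges at $q$. Their initial parts form a walk $\gamma'$ from $u_k$ to $u_l$, and their final parts form a walk $\gamma''$ from $u_{k+1}$ to $u_{l+1}$. By (10),
$$Z_l+J(\gamma_l)\le Z_k+J(\gamma'),\qquad Z_k+J(\gamma_k)\le Z_{k+1}+J(\gamma'').$$
The new walks have the same total length as the old ones. At the interior vertices inherited from $\gamma_k$, their running minimum is at least $f(u_{k+1})$. At those inherited from $\gamma_l$, it is at least $\min(f(u_l),f(u_{k+1}))$. Here $q$ is counted once for each bridge. Adding the two inequalities therefore gives
$$Z_l-Z_{k+1}\le\big(h(u_l)-h(u_k)\big)^++\big(h(u_{l+1})-h(u_{k+1})\big)^++\frac{m_l\big(h(u_l)-h(u_{k+1})\big)^++m_k\eta_k}{N}.$$
Since $g_{k+1}>g_{l+1}$, (12) yields
$$y_l-x_k\le(y_l-y_k)^++(x_l-x_k)^++\frac{m_ly_l+m_ky_k}N,$$
which proves (13).

For each vertex $q$, the intervals $(x_l+\varepsilon,y_l)$ of the records having $q$ as an interior vertex are thus disjoint subsets of $[0,c-2]$. Summing over $q$ gives $\sum_{l\text{ record}}m_l(\eta_l-\varepsilon)\le n(c-2)$. There are fewer than $n$ records, and each has $m_l\le c$. So (11) gives
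$$\tilde c\le c+\frac nN\Big(c-2+\frac{c^3}{2N}\Big).$$
Both assertions follow from $c<R$. $\square$

For the proofs of the lemmas, we describe the cost of a trajectory level by level. Fix an ancestral line. Let $L$ count the mutations on it and $L'$ all other mutations. The *candidates* of a selection are the particles present just before it. Let $P(s)$ count the selected particles with $f>s$, over all selections having a candidate with $f\le s$. The trajectory costs
$$L+L'+\int P(s)\,ds.$$

*Proof of Lemma 4.* Sending one particle to $v$ and selecting it gives $\tilde D\le D^0$. By (6), it remains to treat $\Delta=f(v)-f(u)>0$.

Fix a trajectory from $u$ to $v$ and a level $s\in[f(u),f(v))$. Consider the first time when all particles are above $s$, and the last selection up to that time. Let $j$ be the number of particles that this selection leaves above $s$, with $j=0$ if there is no such selection. The other $N-j$ particles mutate afterward, and at most one of them is on the line. Hence $P(s)\ge j\ge N-1-L'$.

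Suppose that $L'=0$ and $j=N-1$. The one low particle is then on the line. Since only the line mutates, the others descend from a copy of it made at an earlier selection, when it was above $s$. That selection also contributes to $P(s)$, so $P(s)\ge N$.

In all cases $P(s)\ge N-2L'$. Integrating over an interval of length $\Delta\wedge\frac12$ bounds the cost below by
$$d(u,v)+L'+(N-2L')(\Delta\wedge\tfrac12)\ge d(u,v)+N(\Delta\wedge\tfrac12).\qquad\square$$

*Proof of Lemma 5.* Take a trajectory of cost $\xi=D(u,v)<\sqrt N$. Let $\gamma=(q_0,\dots,q_L)$ list the successive types of its line, and put $\Lambda=L+L'$. Call a level $s$ *heavy* if $P(s)\ge N-\Lambda$, and *light* otherwise. The measure $\mu$ of the set of heavy levels satisfies
$$\Lambda\mu\le\frac{\Lambda(\xi-\Lambda)}{N-\Lambda}\le\frac{\xi^2/4}{N/2}<\frac12.$$

Let $s$ be light. A selection having a candidate with $f\le s$ leaves more than $\Lambda$ particles with $f\le s$, and these cannot all mutate. So once such a particle is present, every later selection has such a candidate. It follows that
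$$P(s)\ge m(s):=\#\{0<t<L:\underline f_t\le s<f(q_t)\},$$
and that $s\notin[\underline f_L,f(v))$. At a heavy level, $m(s)+N\le P(s)+2\Lambda$. Thus, for any measurable set $B$ of heavy levels,
$$L+\int\big(m(s)+N1_B(s)\big)\,ds<\xi-L'+1.\tag{14}$$
For $B=[\underline f_L,f(v))$, the left side is $J(\gamma)\ge\xi$. Hence $L'=0$.

Suppose that $L\ge2$, and let $w$ be a lowest interior vertex of $\gamma$. We show that $[f(u),f(w))$ contains a light level. If not, split $\gamma$ at $w$ into $\gamma'$ and $\gamma''$. Applying (14) with $B=[f(u),f(w))\cup[f(w),f(v))$ gives
$$J(\gamma')+J(\gamma'')<\xi+1.$$
Each term is at least $1$, so each is less than $\xi$. In particular $w\notin\{u,v\}$. By (2), $W(w)\le W(u)+J(\gamma')-1$. Both $u\to w$ and $w\to v$ then have elevation less than $W(u)+\xi$, which contradicts tightness.

So there is a light level $s_0\in[f(u),f(w))$, and necessarily $s_0\ge f(v)$. The interior of $\gamma$ is therefore strictly higher than both ends. Since $L'=0$, the only type with $f\le s_0$ present before the last mutation is $u$. Thus $u$ is a candidate at every selection up to and including the one that follows the last mutation. This is also true when $L=1$.

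For $0<t<L$, the selection following the $t$th mutation costs at least $f(q_t)-f(u)$. The selection that eliminates $u$ comes later and costs at least $N(f(v)-f(u))^+$. Hence $\xi\ge J(\gamma)$, and equality holds. Finally, $\gamma$ is self-avoiding, since erasing a loop would lower $J$. $\square$

**2.3. Lower bounds.** Our examples climb over short bridges and descend over long ones. By (9), $h$ can then increase steadily while the composed virtual energy keeps returning to the same value.

For integers $k\ge1$ and $m\ge2$, put
$$b=2m+1,\qquad c_0=(k+1)b,\qquad s=2k+m+1,\qquad\tau=\frac{N(m-1)kb}{(N+1)(N+m)}.$$

LEMMA 6. *Let $N>R^2$ and let $p\ge1$ be an integer. Suppose that the graph contains an induced path whose last vertex $z$ is at distance at least $r\ge c_0+p\tau$ from each of its first $ps+1$ vertices. Then there is a function $f$ for which*
$$c=c_0,\qquad\tilde c\ge c_0+p\tau,$$
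*and $z$ is the only minimizer of $f$ and of both virtual energies.*

*Proof.* Call the first $ps+1$ vertices the *ladder*, and mark every $s$th one, starting with the first, as $v_0,\dots,v_p$. Between $v_j$ and $v_{j+1}$, label the vertices as $k$ successive pairs (peak, top), followed by $m$ ridge vertices. The vertices between $v_p$ and $z$ form the *plateau*. Set
$$h(v_j)=j\tau,\qquad h(\text{plateau})=p\tau+c_0-1,\qquad h(z)=-1,$$
and, between $v_j$ and $v_{j+1}$,
$$h(\text{top})=j\tau+\frac{kbN}{N+1},\qquad h(\text{peak})=h(\text{top})+(b-2)N,\qquad h(\text{ridge})=h(\text{top})+N.$$
These tops lie $kbN/(N+m)$ above $v_{j+1}$. Off the path, let $h$ be a constant so large that every bridge from a vertex of the path that leaves the path costs more than $N$.

Let $D^*(u,v)$ be the least value of $J$ on bridges from $u$ to $v$, or $\infty$ if there is none. Let $T$ consist of the $v_j$, the tops, the plateau and $z$. Define
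$$W^*(v_j)=0,\qquad W^*(\text{top})=kb,\qquad W^*(\text{plateau})=c_0-1,\qquad W^*(z)=-p\tau-1.$$

By (8), the bridge from a top to either of its neighbors in $T$ costs $b$. By (9), the bridge from $v_j$ to a neighboring top costs $b+kb$. The remaining neighbors in $T$ are joined by edges, with cost $1+(h(v)-h(u))^+$. Hence all arrows between consecutive points of $T$, in both directions, have $W^*$-elevation exactly $c_0$.

Now consider a bridge along the path between nonconsecutive points of $T$. Each end must have a strictly higher neighbor in $T$, so both ends lie in $\{v_0,\dots,v_p,z\}$. A bridge between two of the $v_j$ crosses a whole block and costs at least $s+k(b-2)+m=c_0$. A bridge from $v_j$ to $z$ costs at least $r$, and its reversal costs at least $r+1$. All these arrows have elevation at least $c_0$.

Every cut of $T$ therefore has least elevation $c_0$ in both directions. By (1), $D^*$ restricted to $T$ has virtual energy $W^*$ and critical height $c_0\le r\le R<\sqrt N$.

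On $T$ we have $h\le r$, and off $T$ we have $h\ge N$. So arrows leaving $T$ cost at least $N-r\ge\sqrt N$. Every vertex leads to $T$ along edges on which $h$ does not increase, and these cost $1$. By case 2 of Lemma 2, $D^*$ on $S$ has critical height $c_0$, and $z$ is the only minimizer of its virtual energy.

Raise $D$ to $D^*$ on the arrows that are not tight. This changes neither $W$ nor $c$. By Lemma 5, the resulting cost agrees with $D^*$ after truncation at $\sqrt N$. Case 1 of Lemma 2 now shows that $c=c_0$ and that $z$ is the only minimizer of $W$.

For the mixed algorithm, an arrow into $z$ has $D^0$-elevation at least $r$ if it starts on the ladder, and at least $p\tau+c_0$ otherwise. Since $h(v_0)=0$ and $z$ minimizes $h$, (3) gives $\tilde c\ge c_0+p\tau$. $\square$

THEOREM 3. *For every $\delta>0$ there is $n_0$ with the following property. Let $n,N,R$ be integers with*
$$n\ge n_0,\qquad R\ge n_0(1+n/N),\qquad N>R^2.$$
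*Then there are a connected graph with $n$ vertices and diameter at most $R$, and an injective function $f$, such that for unit costs*
$$\tilde c\ge\Big(1+(1-\delta)\frac nN\Big)c.$$
*Both virtual energies are minimal only at the minimizer of $f$.*

*Proof.* Take $m=k^2$, $r=\lceil c_0(1+n/N)\rceil$ and $p=\lfloor(n-r-2)/s\rfloor$. Form a path on $ps+1+r$ vertices. At least one vertex remains. Join each remaining vertex to the first $ps+1$ vertices of the path.

The diameter is at most $r+2$, which is at most $R$ if $n_0\ge c_0+3$. Also $p\tau\le c_0n/N$. So Lemma 6 applies and gives
$$\frac{\tilde c}c-1\ge\frac{p\tau}{c_0}=\frac k{k+1}\cdot\frac{m-1}s\cdot\frac{N^2}{(N+1)(N+m)}\cdot\frac{ps}n\cdot\frac nN.$$
Choose $k$ large, and then $n_0$ large. Since $n\ge n_0$ and $N>n_0^2$, the product of the first four factors exceeds $1-\delta$. Virtual energies and critical heights depend continuously on $f$, so a small perturbation makes $f$ injective and preserves the conclusions. $\square$

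*Remark.* We may hold $n/N$ and $R$ fixed and let $N\to\infty$. Thus the second bound of Theorem 2 is asymptotically attained at every fixed positive value of $n/N$. We may also hold $n$ fixed, so no population size ensures $\tilde c\le c$ for all graphs and all $f$. By [5, Corollary 1], both algorithms converge to the optimum in these examples, each under its own condition on $K$.

We finish with binary strings and one-bit mutations. We use Evdokimov's theorem that, for some absolute $\kappa_1>0$, the cube $\{0,1\}^j$ contains an induced path of length at least $\kappa_12^j$ ([6]; see also [1]).

THEOREM 4. *There is $\kappa>0$ such that, for unit costs on $\{0,1\}^\ell$, all large $\ell$ and all $N>\ell^2$,*
$$\kappa\min\Big(\ell,\frac{2^\ell}N\Big)\le\sup_f\frac{\tilde c}c-1\le\frac32\min\Big(\ell,\frac{2^\ell}N\Big).$$
*The lower bound holds for a function with $c=10$ whose unique minimizer is also the only minimizer of both virtual energies.*

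*Proof.* The upper bound follows from Theorem 2, together with $\tilde c\le\ell$ and $c\ge1$. For the lower bound we need a long induced path that stays far from its last vertex.

Split the coordinates into blocks of sizes $\ell_1=\lfloor\ell/3\rfloor$, $\ell_2=\ell-\ell_1-2$ and $2$. In the first block, let $x_1,\dots,x_I$ be the words whose weight is even and at least $\ell_1/2$, and put $x_{I+1}=0$. In the second block, take an induced path $(w_0,\dots,w_M)$ with $M\ge\kappa_12^{\ell_2}$. For large $\ell$ we have $2^{\ell_1}/8\le I\le M/8$.

For $0\le i\le I$, put $y_i=w_{2i}$ if $i$ is even and $y_i=w_{M-2i}$ if $i$ is odd. For $i=1,\dots,I$ in turn, proceed as follows.

1. Go from $(x_i,y_{i-1},00)$ to $(x_i,y_i,00)$ along the path $(w_j)$.
2. Change the last block to $01$ and then to $11$.
3. Change the first block to $x_{i+1}$ along a geodesic that turns bits on before turning any off.
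4. If $i<I$, change the last block to $01$ and then to $00$.

The words $x_1,\dots,x_I$ are distinct and pairwise nonadjacent, and so are $y_0,\dots,y_I$. Hence there is no chord within any of the layers $00$, $01$ and $11$. The layers $00$ and $11$ are not adjacent. A vertex of the path in layer $01$ has one neighbor in each of the other two layers, and these are its neighbors on the path. So the path is induced.

It ends at $z=(0,y_I,11)$. At least $IM/2\ge\kappa_02^\ell$ vertices precede the last geodesic, where $\kappa_0>0$ is absolute. Their first blocks have weight at least $\ell_1/2$, so they are at distance at least $r=\ell/7$ from $z$.

Apply Lemma 6 with $k=1$ and $m=2$. Then $c_0=10$, $s=5$ and $4/N\le\tau\le5/N$. For large $\ell$, the choice
$$p=\big\lfloor\min(\kappa_02^\ell/6,\ N\ell/70)\big\rfloor$$
satisfies its hypotheses. It gives $\tilde c/c-1\ge2p/(5N)$, as required. $\square$

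*Remark.* We do not know whether $3/2$ can be replaced by $1$ in Theorem 2 for all $N>R^2$. For $N\le R^2$, Lemma 5 need not cover the arrows of an optimal path, and we have only the bounds of Theorem 1.
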